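# A Short Proof of the Kuhn–Tucker Conditions with Contingent Epiderivatives for Cone-Convex Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

We derive Huang's necessary optimality condition for cone-convex set-valued problems from a single supporting hyperplane of the image set. The assumptions, besides convexity, are a Slater-type or interior-point qualification and the existence of the contingent epiderivative, which need not be defined on the whole space. Short proofs of the accompanying sufficient condition and of the relations between the constraint qualifications are included.

*Key Words:* set-valued maps; supporting hyperplanes; constraint qualifications; optimality conditions; contingent epiderivatives.

## 1. INTRODUCTION

Multiplier rules for convex set-valued problems have been obtained along two lines. The first works with derivatives. Jahn and Rauh [2] introduced the contingent epiderivative, and Götz and Jahn [3] used it to state a Lagrange multiplier rule. Huang [1] treated problems with two set-valued constraints under several constraint qualifications. The main result there is the necessary condition [1, Theorem 4.2]. Its proof shows that the epiderivative is cone-convex, builds feasible points from tangent sequences, and applies a theorem of the alternative. It then returns to the original maps and excludes a zero objective multiplier by cases.

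The second line works with the image set, as in scalar convex programming [4, Chap. 8]. Borwein [5] treated inequality and equality constraints under a common qualification, and Corley [6] proved a multiplier theorem for set-valued objectives. The shortest version of this argument known to us is Schrage's [7, Lemma 4.1]. It separates the image set from a translate of an open cone, obtains a Fritz John multiplier, and then uses Slater's condition to exclude a zero objective multiplier. García-Castaño and Melguizo Padial [8, Remark 2] also separate from a solid cone. They observe that the optimal value, paired with the zero constraint value, is a boundary point of the image set.

Our proof belongs to the second line, and the image set and this boundary point come from the works just cited. We separate the interior of the image set from the boundary point alone. The qualification supplies an interior point that differs from the boundary point only in the objective coordinate, so the objective multiplier is nonzero from the start. The derivative inequality follows because a closed half-space containing the translated epigraph contains its contingent cone.

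This removes all the steps of [1] listed above, except for one use of separation. The saving over the derivative-free argument of [7] is smaller: we need no second convex set, no interior for the product cone, and no Fritz John stage followed by a contradiction argument. The only result we quote is the Hahn–Banach separation of a point from an open convex set.

Section 2 fixes the notation. Section 3 states the constraint qualifications and reproves the relations between them. Section 4 contains the optimality conditions. The proof of the main result, Theorem 4.2, uses no result of Section 3.

## 2. NOTATIONS AND PRELIMINARIES

Let $X,Y,Z,W$ be real normed spaces, each with null element $O$. Let $Y_+,Z_+,W_+$ be pointed convex cones in $Y,Z,W$, with $\operatorname{int}Y_+\ne\emptyset$ and $\operatorname{int}Z_+\neq\emptyset$. Let $D\subset X$ be nonempty, and let $F,G,H$ map the points of $D$ to nonempty subsets of $Y,Z,W$, respectively. Put

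$$V=Y\times Z\times W,\qquad V_+=Y_+\times Z_+\times W_+,\qquad \Phi(x)=F(x)\times G(x)\times H(x),$$

$$U=Z\times W,\qquad U_+=Z_+\times W_+,\qquad J(x)=G(x)\times H(x).$$

The dual cone $V_+^*=Y_+^*\times Z_+^*\times W_+^*$ consists of the continuous linear functionals that are nonnegative on $V_+$; likewise for $U_+^*$. We write $\Phi(D)=\bigcup_{x\in D}\Phi(x)$, and similarly for other maps and sets.

**DEFINITION 2.1.** (a) The map $\Phi$ is *$V_+$-convex* if $D$ is convex and
$$\lambda\Phi(x_1)+(1-\lambda)\Phi(x_2)\subset\Phi(\lambda x_1+(1-\lambda)x_2)+V_+$$
for all $x_1,x_2\in D$ and $\lambda\in(0,1)$.

(b) A set $M$ is *nearly convex* if $\alpha M+(1-\alpha)M\subset M$ for some $\alpha\in(0,1)$.

(c) The map $J$ is *nearly $U_+$-convexlike* if $\alpha J(D)+(1-\alpha)J(D)\subset J(D)+U_+$ for some $\alpha\in(0,1)$. Equivalently, $J(D)+U_+$ is nearly convex.

**DEFINITION 2.2.** (a) The *epigraph* of $\Phi$ is $\operatorname{epi}\Phi=\{(x,v)\mid x\in D,\ v\in\Phi(x)+V_+\}$.

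(b) The *contingent cone* $T(S,s_0)$ consists of all limits of sequences $\lambda_n(s_n-s_0)$ with $\lambda_n>0$, $s_n\in S$ and $s_n\to s_0$.

(c) Let $v_0\in\Phi(x_0)$ and $T=T(\operatorname{epi}\Phi,(x_0,v_0))$. The *contingent epiderivative* $L=D\Phi(x_0,v_0)$, if it exists, is the single-valued map with $\operatorname{epi}L=T$. Its domain $\operatorname{dom}L$ is the projection of $T$ on $X$.

We study the problem

$$\text{(P)}\qquad \min F(x)\quad\text{s.t. } x\in K=\{x\in D\mid O\in G(x)+Z_+,\ O\in H(x)+W_+\}.$$

**DEFINITION 2.3.** A pair $(x_0,v_0)$, with $x_0\in D$ and $v_0=(y_0,z_0,w_0)\in\Phi(x_0)$, is *feasible* if $(z_0,w_0)\in-U_+$. It is a *weak minimizer* if, in addition, $(y_0-F(K))\cap\operatorname{int}Y_+=\emptyset$. The point $x_0$ is then *weakly efficient*.

The *image set* of (P) is
$$A=\Phi(D)+V_+,$$
the projection of $\operatorname{epi}\Phi$ on $V$. By the definition of $K$,

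$$(y,O,O)\in A\iff y\in F(K)+Y_+. \tag{2.1}$$

If $\Phi$ is $V_+$-convex, then $\operatorname{epi}\Phi$ is convex, and hence so is $A$. For a convex set $S$ and $s,s_0\in S$, the choice $s_n=s_0+(s-s_0)/n$, $\lambda_n=n$ shows that $s-s_0\in T(S,s_0)$. So, if $\Phi$ is $V_+$-convex and $L$ exists, we obtain the inclusion of Jahn and Rauh [2]:

$$x-x_0\in\operatorname{dom}L,\qquad \Phi(x)-v_0\subset L(x-x_0)+V_+,\qquad\forall x\in D. \tag{2.2}$$

We use the Hahn–Banach theorem in the following form.

**LEMMA 2.1** (see [9, Theorem 3.4(a)]). *Let $M$ be a convex set with nonempty interior in a real normed space, and let $p\notin\operatorname{int}M$. Then there is a continuous linear functional $v^*$ such that $\langle m-p,v^*\rangle\ge0$ for all $m\in M$, with strict inequality for $m\in\operatorname{int}M$.*

The cited theorem gives the strict inequality on the open convex set $\operatorname{int}M$. The weak inequality follows because $M\subset\operatorname{cl}\operatorname{int}M$.

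## 3. GENERALIZED CONSTRAINT QUALIFICATIONS

The following conditions are those of [1]. The last one is the hypothesis of [1, Corollary 4.1].

$(Q_0)$ For some $x'\in D$, $G(x')$ meets $-\operatorname{int}Z_+$ and $\operatorname{int}H(x')$ meets $-W_+$.

$(Q_1)$ (i) For some $x'\in D$, $G(x')$ meets $-\operatorname{int}Z_+$ and $H(x')$ meets $-W_+$. (ii) The set $\operatorname{int}H(D)$ meets $-W_+$.

$(Q_2)$ (i) For every nonzero $z^*\in Z_+^*$ there is $x'\in D$ such that $z^*$ takes a negative value on $G(x')$ and $H(x')$ meets $-W_+$. (ii) Every nonzero $w^*\in W_+^*$ takes a negative value on $H(D)$.

$(Q_3)$ Every nonzero $u^*\in U_+^*$ takes a negative value on $J(D)$.

$(Q_*)$ There is $y_1\in Y$ with $(y_1,O,O)\in\operatorname{int}A$.

**THEOREM 3.1** ([1, Theorem 3.1]). $(Q_0)\Rightarrow(Q_1)\Rightarrow(Q_2)\Rightarrow(Q_3)$.

*Proof.* The first implication holds because $H(x')\subset H(D)$.

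A nonzero continuous linear functional that is nonnegative on a set is positive on its interior. Applied to $Z_+$, this shows that $(Q_1)$(i) implies $(Q_2)$(i). If $(Q_2)$(ii) failed, some $w^*\in W_+^*$ would likewise be positive on $\operatorname{int}H(D)$, which could then not meet $-W_+$.

For the last implication, write $u^*=(z^*,w^*)$. Use $(Q_2)$(i) if $z^*\ne O$, and $(Q_2)$(ii) otherwise. ∎

For the converse we need a known property of nearly convex sets (cf. [10, 11]), whose proof we include.

**LEMMA 3.1.** *If $M$ is nearly convex and $\operatorname{int}M\neq\emptyset$, then $\operatorname{cl}M$ is convex and $\operatorname{int}\operatorname{cl}M=\operatorname{int}M$. Hence Lemma 2.1 also holds for nearly convex sets.*

*Proof.* Let $\alpha$ be as in Definition 2.1(b). By continuity, $\alpha a+(1-\alpha)b\in\operatorname{cl}M$ for all $a,b\in\operatorname{cl}M$. A closed set that is not convex contains two distinct points whose open segment misses the set. So $\operatorname{cl}M$ is convex.

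Let $p\in\operatorname{int}\operatorname{cl}M$ and $m\in\operatorname{int}M$. The identity
$$\alpha t\,a+(1-\alpha t)b=\alpha\bigl(ta+(1-t)b\bigr)+(1-\alpha)b$$
shows by induction that $tM+(1-t)M\subset M$ for $t=\alpha^n$, $n\geq1$. Fix such a $t$ so small that $b=(p-tm)/(1-t)\in\operatorname{cl}M$. For $b'\in M$ close enough to $b$, the point $m'=(p-(1-t)b')/t$ is close to $m$ and therefore lies in $M$. Thus $p=tm'+(1-t)b'\in M$.

This proves that $\operatorname{int}\operatorname{cl}M=\operatorname{int}M$. For the last assertion, apply Lemma 2.1 to $\operatorname{cl}M$. ∎

**THEOREM 3.2** ([1, Theorem 3.2]). *Let $J$ be nearly $U_+$-convexlike, let $B=J(D)+U_+$ have nonempty interior, and let $H(D)$ be convex with nonempty interior. Then $(Q_1)$, $(Q_2)$ and $(Q_3)$ are equivalent.*

*Proof.* Assume $(Q_3)$. If $O\notin\operatorname{int}B$, Lemma 3.1 gives a nonzero $u^*$ that is nonnegative on $B$. Since $B$ contains a translate of the cone $U_+$, we have $u^*\in U_+^*$, contrary to $(Q_3)$. Hence $O\in\operatorname{int}B$.

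Choose $e\in\operatorname{int}Z_+$ and $h\in\operatorname{int}H(D)$. For small $\varepsilon>0$, both $(-\varepsilon e,O)$ and $(O,-\varepsilon h)$ lie in $B$. The first gives $(Q_1)$(i), because $\varepsilon e+Z_+\subset\operatorname{int}Z_+$. The second gives $w\in H(D)$ with $w+\varepsilon h\in-W_+$. By the convexity of $H(D)$,
$$\frac{w+\varepsilon h}{1+\varepsilon}\in\operatorname{int}H(D)\cap(-W_+),$$
which is $(Q_1)$(ii). Theorem 3.1 supplies the other implications. ∎

## 4. OPTIMALITY CONDITIONS

Let $(x_0,v_0)$ be feasible, with $v_0=(y_0,z_0,w_0)$ and $L=D\Phi(x_0,v_0)$. The Kuhn–Tucker conditions for $v^*=(y^*,z^*,w^*)\in V_+^*$ are

$$\langle L(x-x_0),v^*\rangle\ge0,\qquad\forall x\in D, \tag{4.1}$$

$$\langle z_0,z^*\rangle+\langle w_0,w^*\rangle=0. \tag{4.2}$$

The sufficiency argument is that of [1, Theorem 4.1], shortened by using $(Q_3)$ in place of the stronger $(Q_1)$.

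**THEOREM 4.1** (Sufficiency). *Let $\Phi$ be $V_+$-convex, let $(x_0,v_0)$ be feasible, and let $L$ exist. Suppose that $(Q_3)$ holds and that some nonzero $v^*\in V_+^*$ satisfies* (4.1) *and* (4.2)*. Then $(x_0,v_0)$ is a weak minimizer of* (P).

*Proof.* By (2.2), (4.1) and (4.2),
$$\langle v,v^*\rangle\ge\langle v_0,v^*\rangle=\langle y_0,y^*\rangle,\qquad\forall v\in\Phi(D).$$
If $y^*=O$, this contradicts $(Q_3)$. So $y^*$ is positive on $\operatorname{int}Y_+$. Given $x\in K$ and $y\in F(x)$, take $v=(y,u)$ with $u\in J(x)\cap(-U_+)$. The inequality gives $\langle y_0-y,y^*\rangle\le0$, and hence $y_0-y\notin\operatorname{int}Y_+$. ∎

**THEOREM 4.2** (Necessity). *Let $\Phi$ be $V_+$-convex, let $(x_0,v_0)$ be a weak minimizer of* (P)*, and let $L$ exist. Suppose that $(Q_0)$ holds, or merely $(Q_*)$. Then some $v^*=(y^*,z^*,w^*)\in V_+^*$ with $y^*\ne O$ satisfies* (4.1) *and* (4.2).

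*Proof.* Condition $(Q_0)$ implies $(Q_*)$, since the open set
$$(F(x')+\operatorname{int}Y_+)\times(G(x')+\operatorname{int}Z_+)\times(\operatorname{int}H(x')+W_+)\subset A$$
contains a point of the form $(y_1,O,O)$. So let $q=(y_1,O,O)\in\operatorname{int}A$.

The point $p=(y_0,O,O)$ is not in $\operatorname{int}A$. Otherwise $(y_0-e,O,O)\in A$ for some $e\in\operatorname{int}Y_+$, and (2.1) gives $y_0\in F(K)+\operatorname{int}Y_+$, contrary to weak minimality.

As $A$ is convex, Lemma 2.1 yields $v^*=(y^*,z^*,w^*)$ with

$$\langle a-p,v^*\rangle\ge0\quad\forall a\in A,\qquad\qquad\langle q-p,v^*\rangle>0. \tag{4.3}$$

The four assertions are now read off from (4.3).

(a) Since $q-p=(y_1-y_0,O,O)$, we have $y^*\ne O$.

(b) Since $p+V_+\subset v_0+V_+\subset A$, we have $v^*\in V_+^*$.

(c) The vector $v_0-p=(O,z_0,w_0)$ lies in both $A-p$ and $-V_+$. Hence $\langle v_0-p,v^*\rangle=0$, which is (4.2).

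(d) By (c) and (4.3), the closed cone $\{(h,v)\in X\times V\mid\langle v,v^*\rangle\ge0\}$ contains $\operatorname{epi}\Phi-(x_0,v_0)$. It therefore contains the contingent cone $\operatorname{epi}L$. So $\langle L(h),v^*\rangle\ge0$ on $\operatorname{dom}L$, which includes $D-x_0$ by (2.2). This gives (4.1). ∎

*Remark* 4.1. Theorem 4.2 contains [1, Theorem 4.2] and [1, Corollary 4.1], where the misprint $D\subset Y$ is to be read as $D\subset X$. Those results assume in addition that $\operatorname{dom}L=X$ and $\operatorname{int}W_+\ne\emptyset$. Omitting the second assumption is a real gain only under $(Q_*)$. Indeed, (2.2) places $H(x')$ in a translate of $W_+$, so $(Q_0)$ forces $\operatorname{int}W_+\neq\emptyset$.

The next statement contains [1, Corollary 4.2].

**COROLLARY 4.1.** *In Theorem 4.2, the qualification may be replaced by $(Q_3)$ together with $\operatorname{int}A\ne\emptyset$. In particular, it may be replaced by $(Q_1)$ together with $\operatorname{int}W_+\ne\emptyset$.*

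*Proof.* As before, $p\notin\operatorname{int}A$, so Lemma 2.1 gives a nonzero $v^*$ satisfying the first inequality in (4.3). Steps (b)–(d) use only that inequality. If $y^*=O$, it says that the nonzero functional $(z^*,w^*)\in U_+^*$ is nonnegative on $J(D)$, contrary to $(Q_3)$.

For the last assertion, note that $(Q_1)$ implies $(Q_3)$ and that $A\supset v_0+\operatorname{int}V_+$. ∎

We close with an example. It shows that Theorem 4.2 applies to some equality constraints, and that the interior assumptions in Corollary 4.1 cannot be omitted.

**EXAMPLE 4.1.** Let $D=X=\ell^1$ with its usual norm, and let $Y=Z=\mathbb R$ with the usual order. Let $W$ be the vector space $\ell^1$, carrying either its usual norm or the supremum norm, and let $W_+=\{O\}$. With $s(x)=\sum_i x_i$, put
$$F(x)=\{s(x)\},\qquad G(x)=\{-1\},\qquad H(x)=\{x\}.$$

For either norm, $\Phi$ is $V_+$-convex, $(Q_1)$ holds and $K=\{O\}$. Thus $x_0=O$, $v_0=(0,-1,O)$ is a weak minimizer. The set $\operatorname{epi}\Phi-(x_0,v_0)$ is a closed convex cone, so $L(h)=(s(h),0,h)$ for all $h\in X$. Condition (4.1) reads $w^*=-y^*s$.

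For the usual norm on $W$, the set $A=\{(y,z,w)\mid y\ge s(w),\ z\ge-1\}$ has $(1,0,O)$ in its interior. Theorem 4.2 applies, and $(1,0,-s)$ is a multiplier. For the supremum norm, $s$ is discontinuous on $W$, so no multiplier has $y^*\ne0$.
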